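\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Inexact preconditioned primal-dual algorithms:\\ a short proof of the non-ergodic rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the non-ergodic convergence theorem of Guo, Maul\'en and Peypouquet for inexact primal-dual iterations with antisymmetric preconditioners. Each iteration is read as a pair of proximal-gradient steps, and the errors are handled by factoring a difference of squares. The argument needs no margin in the step size condition and gives a smaller constant. It also proves the optimality of weak limit points, for which the original reasoning is insufficient. Three secondary assertions of the original statement need a correction, as we show by examples.

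\medskip
\noindent\textbf{Keywords:} Saddle point problem $\cdot$ Inexact primal-dual algorithm $\cdot$ Non-ergodic rate
\end{abstract}

\section*{Introduction}

Given real Hilbert spaces $\mathcal X$ and $\mathcal Y$, a bounded linear map $A:\mathcal X\to\mathcal Y$, and proper, closed, convex functions $\Phi$ on $\mathcal X$ and $\Gamma$ on $\mathcal Y$, we look for saddle points of
\begin{equation}\label{eq:L}
\lag(x,y)=\Phi(x)+\inner{Ax}{y}-\Gamma(y).
\end{equation}
The classical $\mathcal O(1/k)$ bound of Chambolle and Pock \cite{CP} for this problem concerns averages of the iterates. Bounds for the iterates themselves are called {\it non-ergodic}.

{\bf Antisymmetric preconditioners.} For linearly constrained problems, Luo \cite{Luo} derived non-ergodic rates from a primal-dual flow with time-dependent coefficients. Apidopoulos, Molinari, Peypouquet and Villa \cite{AMPV} treated \eqref{eq:L} in continuous time, by means of preconditioners with an antisymmetric off-diagonal part. Guo, Maul\'en and Peypouquet \cite{GMP} discretized that system, allowing for smooth terms and computational errors. Their main result, \cite[Theorem 5]{GMP}, is the subject of this note, and we know of no proof of it other than theirs.

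{\bf The treatment of errors.} Inexact methods usually lead to an inequality involving both an energy and its square root, which is then solved as a quadratic inequality \cite{SLB,RC}. The proof in \cite{GMP} has this form, and proceeds in three stages. Its Lemma 9 expands the change in energy and regroups the cross terms. Its Proposition 10 absorbs part of the error by Young's inequality, at the cost of a margin $\theta>0$ in the step size condition. Finally, the resulting quadratic inequality is solved, and its root is estimated.

{\bf Our contribution.} We shorten the first stage and dispense with the other two. Once the iteration is written in terms of an extrapolated point, the coupling terms cancel in one line. We then split the error term between two consecutive iterates, instead of absorbing it. This gives an inequality of the form
\[
a_{k+1}^2-a_k^2\le c_k(a_{k+1}+a_k),
\]
where $a_k^2$ is a weighted energy. Cancelling the common factor and summing proves the theorem. The margin $\theta$ disappears, and the constant $1+\sqrt{1+1/(2\theta)}$ of \cite{GMP} becomes $2$.

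The ingredients have precedents. The energy is that of \cite{AMPV,GMP}, and the use of an arbitrary reference point to identify limit points is from \cite[Lemma 2.1 and Theorem 4.3]{AMPV}. Testing the proximal-gradient inequality at two points is standard \cite{BT}. Skew terms evaluated at an extrapolated point appear, for instance, in \cite{CLW,HF}. The cancellation of $a_{k+1}+a_k$ is familiar from the stability analysis of the Crank--Nicolson scheme \cite[Chapter 1]{Thomee}. A simplification in a similar spirit, for ergodic rates, is given in \cite{LY}.

Section \ref{s:main} states the theorem and compares it with the version in \cite{GMP}. Section \ref{s:proof} contains the whole proof, which uses only elementary convex analysis.

\section{Algorithm and main result}\label{s:main}

Throughout, $\Phi=f+F$ and $\Gamma=g+G$. The functions $f,g$ are proper, closed and convex, while $F,G$ are convex and differentiable, with gradients that are Lipschitz continuous with constants $L_F,L_G\ge0$. We write $\mathcal D=\dom f\times\dom g$. The set $S$ of primal-dual solutions consists of the pairs $(x^*,y^*)$ such that
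\begin{equation}\label{eq:opt}
-A^*y^*\in\partial\Phi(x^*)\qquad\text{and}\qquad Ax^*\in\partial\Gamma(y^*).
\end{equation}

\subsection{The inexact iterations}

The algorithm of \cite{GMP}, with errors $e_{k+1}=(\varepsilon_{k+1},\epsilon_{k+1})\in\mathcal X\times\mathcal Y$, produces points $z_k=(x_k,y_k)$ satisfying
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\alpha_k(x_{k+1}-x_k)+\beta_kA^*(y_{k+1}-y_k)+A^*y_{k+1}+\nabla F(x_k)+\partial f(x_{k+1})&\ni\varepsilon_{k+1},\\
\delta_k(y_{k+1}-y_k)-\beta_kA(x_{k+1}-x_k)-Ax_{k+1}+\nabla G(y_k)+\partial g(y_{k+1})&\ni\epsilon_{k+1}.
\end{aligned}\right.
\end{equation}
These inclusions force $z_k\in\mathcal D$ for $k\ge1$, and we take $z_0\in\mathcal D$ as well.\footnote{Otherwise $E_0=+\infty$ below and \eqref{eq:main} is trivial. The asymptotic conclusions then follow by starting from $z_1$.}

\begin{assumption}\label{a:par}
For every $k\ge0$, the numbers $\alpha_k,\beta_k,\delta_k$ are positive, and
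\[
\alpha_k\ge\frac{(\beta_k+1)L_F}{2\beta_k+1},\qquad
\delta_k\ge\frac{(\beta_k+1)L_G}{2\beta_k+1},\qquad
\frac{\beta_{k+1}}{\alpha_{k+1}}\ge\frac{1+\beta_k}{\alpha_k},\qquad
\frac{\beta_{k+1}}{\delta_{k+1}}\ge\frac{1+\beta_k}{\delta_k}.
\]
\end{assumption}

This is weaker than \cite[Assumption 3]{GMP}, where the left-hand sides of the first two inequalities carry a factor $1-\theta$, with $\theta\in(0,1)$.

\subsection{The non-ergodic estimate}

Define norms on $\mathcal X\times\mathcal Y$ by
\[
\norm{(x,y)}_k^2=\frac{\alpha_k\norm{x}^2+\delta_k\norm{y}^2}{2\beta_k}.
\]
The last two inequalities in Assumption \ref{a:par} say that
\begin{equation}\label{eq:norms}
(1+\beta_k)\norm{\cdot}_{k+1}^2\le\beta_k\norm{\cdot}_k^2.
\end{equation}
The {\it gap} and the {\it energy} relative to a point $z=(x,y)\in\mathcal D$ are
\[
\Delta_k(z)=\lag(x_k,y)-\lag(x,y_k)\qquad\text{and}\qquad E_k(z)=\Delta_k(z)+\norm{z_k-z}_k^2.
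\]
We fix $z^*=(x^*,y^*)\in S$, and abbreviate $\Delta_k=\Delta_k(z^*)$ and $E_k=E_k(z^*)$. Then
\begin{equation}\label{eq:split}
\Delta_k=\big[\Phi(x_k)-\Phi(x^*)+\inner{A(x_k-x^*)}{y^*}\big]+\big[\Gamma(y_k)-\Gamma(y^*)-\inner{Ax^*}{y_k-y^*}\big],
\end{equation}
and both brackets are nonnegative by \eqref{eq:opt}. Finally, as in \cite{GMP}, set
\[
B_k=\prod_{i=0}^k\sqrt{1+\frac1{\beta_i}}\qquad\text{and}\qquad
R_k=\frac{\sqrt{\beta_{k+1}}}{\beta_k}\max\left\{\frac{\norm{\varepsilon_{k+1}}}{\sqrt{\alpha_{k+1}}},\frac{\norm{\epsilon_{k+1}}}{\sqrt{\delta_{k+1}}}\right\},
\]
with the convention $B_{-1}=1$.

\begin{theorem}\label{T:main}
Under Assumption \ref{a:par}, every sequence satisfying \eqref{eq:alg} obeys
\begin{equation}\label{eq:main}
\sqrt{E_{k+1}}\le\frac1{B_k}\left(\sqrt{E_0}+2\sum_{j=0}^k\beta_jB_jR_j\right),\qquad k\ge0.
\end{equation}
Moreover:
\begin{itemize}
\item[i)] If $(1/\beta_k)\notin\ell^1$ and $(\beta_kR_k)\in\ell^1$, then $E_k\to0$, $\Delta_k\to0$, and all weak subsequential limit points of $(z_k)$ lie in $S$.
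\item[ii)] If $(\beta_kB_kR_k)\in\ell^1$, then $\Delta_{k+1}\le E_{k+1}=\mathcal O(1/B_k^2)$. If also $\inf_k\beta_k>0$, then $E_k=\mathcal O(1/B_k^2)$.
\item[iii)] Each of the two brackets in \eqref{eq:split} lies in $[0,\Delta_k]$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:compare}
Since $2<1+\sqrt{1+1/(2\theta)}$, inequality \eqref{eq:main} implies the estimate of \cite[Theorem 5]{GMP}. The remaining assertions of that theorem are those above, except at three points where the printed wording is false.
\begin{itemize}
\item[a)] Optimality of limit points is asserted there also in case ii). If $(1/\beta_k)\notin\ell^1$, this follows from i), because $B_k\ge1$. For every other sequence $(\beta_k)$ it can fail (Example \ref{ex:rotation}).
\item[b)] The rate in ii) is written there as $E_k=\mathcal O(1/B_k^2)$, with no lower bound on $\beta_k$. If $\inf_k\beta_k=0$, the shift of index is needed (Example \ref{ex:index}).
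\item[c)] The two expressions in iii) appear there without the constant $\inner{Ax^*}{y^*}$. This is a misprint (Example \ref{ex:constant}), and the form used here is that of \cite[(15)]{GMP}.
\end{itemize}
\end{remark}

\subsection{The role of the hypotheses}

The following examples justify Remark \ref{r:compare}, and are not used in the proof. In all of them, $\mathcal X=\mathcal Y=\R$, $f=g=0$, $L_F=L_G=0$ and $e_k\equiv0$. Given a positive sequence $(\beta_k)$, we choose $\alpha_k=\delta_k=\beta_k/B_{k-1}^2$. Then Assumption \ref{a:par} holds, and so does its counterpart in \cite{GMP}, for any $\theta$.

\begin{example}\label{ex:rotation}
Take $\lag(x,y)=xy$, so that $S=\{(0,0)\}$, and let $z_0\ne0$. In terms of $\zeta_k=x_k+\mathrm iy_k$, the iteration is
\[
\big(\alpha_k-\mathrm i(1+\beta_k)\big)\zeta_{k+1}=(\alpha_k-\mathrm i\beta_k)\zeta_k.
\]
Hence $\frac{\beta_k}{1+\beta_k}|\zeta_k|\le|\zeta_{k+1}|\le|\zeta_k|$, and so $|\zeta_0|/B_k^2\le|\zeta_{k+1}|\le|\zeta_0|$. If $(1/\beta_k)\in\ell^1$, then $(B_k)$ is bounded. The iterates thus have limit points, none of which is in $S$. Since $\Delta_k\equiv0$ here, optimality of limit points does not follow from $\Delta_k\to0$ and lower semicontinuity, which is the reason offered in \cite[Section 1.2]{GMP}.
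\end{example}

\begin{example}\label{ex:index}
Take $F=G=0$, $A=0$ and $z_0\ne z^*$. Then $z_k\equiv z_0$ and $E_k=E_0/B_{k-1}^2$, so \eqref{eq:main} is an equality. The sequence $B_k^2E_k=(1+1/\beta_k)E_0$ is unbounded whenever $\inf_k\beta_k=0$.
\end{example}

\begin{example}\label{ex:constant}
Take $A=1$, $F(x)=-x$, $G(y)=y$ and $z_k\equiv z^*=(1,1)$. Then $\Delta_k\equiv0$, whereas $\Phi(x_k)-\Phi(x^*)+\inner{Ax_k}{y^*}=1$ and $\Gamma(y_k)-\Gamma(y^*)-\inner{Ax^*}{y_k}=-1$.
\end{example}

\section{Proof of Theorem \ref{T:main}}\label{s:proof}

Everything follows from a one-step estimate, valid for any reference point.

\begin{lemma}\label{L:step}
Under Assumption \ref{a:par}, for all $z\in\mathcal D$ and $k\ge0$,
\[
(1+\beta_k)E_{k+1}(z)-\beta_kE_k(z)\le\big\langle e_{k+1},\,(1+\beta_k)(z_{k+1}-z)-\beta_k(z_k-z)\big\rangle.
\]
\end{lemma}

\begin{proof}
Write $z=(x,y)$, and drop the indices of $\alpha_k,\beta_k,\delta_k,\varepsilon_{k+1},\epsilon_{k+1}$. Set
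\[
\bar z=(\bar x,\bar y)=(1+\beta)z_{k+1}-\beta z_k\qquad\text{and}\qquad d=x_{k+1}-x_k.
\]
The first line of \eqref{eq:alg} is the proximal-gradient step
$\varepsilon-A^*\bar y-\alpha d-\nabla F(x_k)\in\partial f(x_{k+1})$.
By the descent lemma and convexity, $F(x_{k+1})-F(u)\le\inner{\nabla F(x_k)}{x_{k+1}-u}+\frac{L_F}2\norm d^2$ for every $u$. Adding the subgradient inequality for $f$, we get
\[
\Phi(x_{k+1})-\Phi(u)\le\inner{\varepsilon-A^*\bar y-\alpha d}{x_{k+1}-u}+\tfrac{L_F}2\norm d^2.
\]
Add this inequality at $u=x$ to $\beta$ times the same inequality at $u=x_k$. Since
\[
x_{k+1}-x+\beta d=\bar x-x,\qquad
2\inner d{\bar x-x}=\norm{x_{k+1}-x}^2-\norm{x_k-x}^2+(2\beta+1)\norm d^2,
\]
the total coefficient of $\norm d^2$ on the right is $\frac12[(\beta+1)L_F-(2\beta+1)\alpha]\le0$. Therefore
\[
(1+\beta)\Phi(x_{k+1})-\beta\Phi(x_k)-\Phi(x)+\tfrac\alpha2\big(\norm{x_{k+1}-x}^2-\norm{x_k-x}^2\big)\le\inner{\varepsilon-A^*\bar y}{\bar x-x}.
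\]
The second line of \eqref{eq:alg} has the same form, with $\epsilon+A\bar x$ in place of $\varepsilon-A^*\bar y$, and gives
\[
(1+\beta)\Gamma(y_{k+1})-\beta\Gamma(y_k)-\Gamma(y)+\tfrac\delta2\big(\norm{y_{k+1}-y}^2-\norm{y_k-y}^2\big)\le\inner{\epsilon+A\bar x}{\bar y-y}.
\]
When we add these two inequalities, $\inner{A\bar x}{\bar y}$ cancels. The other terms containing $A$, moved to the left, are $\inner{A\bar x}y-\inner{Ax}{\bar y}$, which is the bilinear part of $(1+\beta)\Delta_{k+1}(z)-\beta\Delta_k(z)$. Thus
\[
(1+\beta)\Delta_{k+1}(z)+\beta\norm{z_{k+1}-z}_k^2-\beta E_k(z)\le\inner{e_{k+1}}{\bar z-z},
\]
and \eqref{eq:norms} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Put $r_k=\beta_kR_k$. For $w=(u,v)$, the Cauchy--Schwarz inequality and \eqref{eq:norms} give
\[
|\inner{e_{k+1}}w|\le r_k\,\frac{\sqrt{\alpha_{k+1}}\,\norm u+\sqrt{\delta_{k+1}}\,\norm v}{\sqrt{\beta_{k+1}}}\le2r_k\norm w_{k+1}\le2r_k\norm w_k.
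\]
Multiplying the inequality of Lemma \ref{L:step} by $B_k^2/(1+\beta_k)=B_{k-1}^2/\beta_k$, we therefore obtain
\begin{equation}\label{eq:key}
B_k^2E_{k+1}(z)-B_{k-1}^2E_k(z)\le2r_k\big(B_k^2\norm{z_{k+1}-z}_{k+1}+B_{k-1}^2\norm{z_k-z}_k\big).
\end{equation}

{\it The rates.} Take $z=z^*$ and $a_k=B_{k-1}\sqrt{E_k}$. Since $\norm{z_k-z^*}_k\le\sqrt{E_k}$ and $B_{k-1}\le B_k$, inequality \eqref{eq:key} yields
\[
a_{k+1}^2-a_k^2\le2B_kr_k\,(a_{k+1}+a_k).
\]
Hence $a_{k+1}-a_k\le2B_kr_k$, also when $a_{k+1}=a_k=0$, and summation gives \eqref{eq:main}. Part ii) follows, because $B_k/B_{k-1}$ is bounded when $\inf_k\beta_k>0$. Part iii) was observed in \eqref{eq:split}. Under the hypotheses of i), we have $B_k^2\ge\sum_{j\le k}1/\beta_j\to\infty$, so
\[
s_k:=\sum_{j=0}^k\frac{B_j}{B_k}\,r_j\to0
\]
by dominated convergence. Then \eqref{eq:main} shows that $0\le\Delta_k\le E_k\to0$.

{\it The limit points.} Still under the hypotheses of i), fix any $z=(x,y)\in\mathcal D$. The numbers $\norm{z_k-z}_k\le\sqrt{E_k}+\norm{z^*-z}_0$ are bounded by some $C$. Summing \eqref{eq:key}, we get
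\[
\Delta_{k+1}(z)\le E_{k+1}(z)\le\frac{E_0(z)}{B_k^2}+4Cs_k\to0.
\]
If $(\hat x,\hat y)$ is a weak subsequential limit point of $(z_k)$, the weak lower semicontinuity of $\Phi$ and $\Gamma$ now gives $\lag(\hat x,y)-\lag(x,\hat y)\le0$ for all $(x,y)\in\mathcal D$. In particular, $(\hat x,\hat y)\in\mathcal D$. The choices $y=\hat y$ and $x=\hat x$ give, respectively, the two inclusions in \eqref{eq:opt} at $(\hat x,\hat y)$.
\end{proof}

\end{document}
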